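# SAMPLING ERROR IN TOKEN-LEVEL PRAGMATIC ADAPTATION: VOLUME EXPANSION AND A SHARP WORST-CASE INVERSE-SQUARE LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Token-level Sampled Pragmatic Adaptation (T-SPA) contrasts a query with $N$ sampled alternative intents, alternating a KL projection with a Bayes update of the intent weights. Its existing theory covers a single projection. We ask how large $N$ must be for an entire response of $T$ tokens to follow the law obtained from the exact intent distribution. We assume exact projections and token probabilities bounded below.

At any positive temperature, $O(p^{-2})$ samples give small constant error if the response has literal probability at least $p$ with high probability. The constant depends on neither $T$ nor the number of intents. The exponent two is optimal. For every vocabulary size $V$, temperature and $\eta>0$, we construct a memoryless model with two intents and $p=V^{-T}$ on which every algorithm using $V^{(2-\eta)T}$ samples has total variation error tending to one. On the same model, utterance-level SPA approximates its own limit with $O(T^2)$ samples.

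The cause is an exact identity: each weight update expands volume by at least the exponential of the mutual information between intent and token. This gives a lower bound for every model. For a fixed number of intents and positive temperature, subexponentially many samples suffice exactly when T-SPA asymptotically reduces to contrastive decoding against a single alternative.

## 1 INTRODUCTION

Sampled Pragmatic Adaptation (SPA) reweights the output of a language model using alternatives to the user's query, drawn from a distribution $\mu$ (Anonymous, 2026). For one projection, the sampled correction is consistent and asymptotically normal, with covariance $H^{-1}\Sigma H^{-1}$. Here $H$ is a within-intent curvature and $\Sigma$ a between-intent covariance. For open-ended generation, T-SPA repeats the projection at every token and reweights the alternatives in between. Its authors leave the extension of their theory to this case open.

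An example shows what is at stake. There are two tokens, and the target query is indifferent between them. Intent 1 almost always says 0, and intent 2 almost always says 1. Suppose intent 1 has weight $\omega>1/2$. The projection must give each token half of the mass, so it moves a surplus of about $\omega-1/2$ from intent 1 onto token 1. The potential that does this favors token 1, which greedy decoding emits. The new weight of intent 1 is then about $2\omega-1$. If $\omega<1/2$, the decoder emits 0 and the new weight is about $2\omega$.

This is the doubling map. In the limit of deterministic intents, the decoder writes out the binary digits of $\mu(1)$, and $N$ samples reveal only about $\frac12\log_2N$ of them. No intent is rare here. The error grows because the weights determine the likelihood that is used to update them.

We show that this feedback is present whenever the intents differ, and we quantify its cost. Token probabilities are at least $\varepsilon>0$ throughout, and upper bounds assume positive temperature. Our contributions are the following:

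- We prove a finite-sample bound for the whole T-SPA trajectory that does not depend on the number of intents. The inverse square of the literal probability of the response controls the sample size (Theorem 1).
- We show that no algorithm with sample access to $\mu$ improves this exponent, even for two memoryless intents (Theorem 4). This separates T-SPA exponentially from utterance-level SPA (Proposition 2). Exponential cost occurs on an open set of memoryless models (Proposition 3).
- We identify the Jacobian determinant of the weight update as $\det(H+\Sigma)/\det H$ and derive a lower bound for every model (Proposition 1, Theorem 2).
- For two intents, we match this bound up to polynomial factors in $T$ and constant factors in the error level. For any fixed number of intents, we characterize when subexponentially many samples suffice (Corollaries 1 and 2).

## 2 RELATED WORK

**Incremental pragmatics and cooperative inference.** Cohn-Gordon et al. (2019) show that word-level and utterance-level pragmatic speakers make different predictions. The closest earlier recursion is Sequential Cooperative Bayesian Inference (Wang et al., 2020), which has the T-SPA weight update with a fixed kernel and a uniform token marginal. There, a teacher draws tokens according to one of the hypotheses. The posterior provably concentrates on it, and stability in the prior is observed in simulations. T-SPA instead favors tokens that contrast with the leading hypothesis, which can prevent concentration.

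**Sample complexity of projections and particle methods.** Rigollet & Stromme (2025) give dimension-free parametric rates for one entropic transport problem. Belomestny (2026) gives uniform rates and a minimax lower bound for its potentials. Neither considers a posterior fed back as the next marginal. For inference-time steering, Zhu & Lu (2026) prove exponential lower bounds by hiding a set of high-reward continuations, and Golowich et al. (2026) prove a nearly logarithmic lower bound for myopic particle filters. Importance sampling fails when the target and the proposal are far apart (Chatterjee & Diaconis, 2018). In our main example the model is known, the only unknown is one Bernoulli parameter, and all importance ratios stay bounded.

**Expansion and information.** Our proofs use several existing ideas. The operator $I-P$ below is the usual linearization of matrix scaling (Knight, 2008). Sensitivity driven by accumulated posterior covariance also appears in stochastic localization (Eldan, 2013; Mikulincer & Shenfeld, 2024), and digit expansions underlie posterior matching (Shayevitz & Feder, 2011). Theorem 2 combines the volume counting of data-rate theorems (Nair & Evans, 2004) with the sum of Shtarkov (1987). Theorem 1 uses a standard telescoping argument for functionals of empirical measures (Jourdain & Tse, 2021). Proposition 3 adapts the average Lyapunov functions of Hofbauer (1981).

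## 3 SAMPLING INTENTS FOR A WHOLE RESPONSE

There are $K\ge2$ intents and a vocabulary $\mathcal V$ of size $V\ge2$. A *model* assigns to every prefix a next-token distribution $S(\cdot\mid i)$ for each intent $i$, and a next-token distribution $\nu$ for the target query. We suppress the prefix and assume throughout that **all these probabilities are at least $\varepsilon>0$**. The model is *memoryless* if they do not depend on the prefix. Responses have a fixed length $T$. The *literal probability* $\nu(w_{1:t})$ of a string is the product of its target next-token probabilities.

Given intent weights $\omega$, T-SPA finds the potential $\gamma$, unique up to a constant (Sinkhorn, 1967), such that

$$
r_i(w):=\frac{S(w\mid i)e^{\gamma(w)}}{\sum_vS(v\mid i)e^{\gamma(v)}}\qquad\text{satisfies}\qquad\sum_i\omega_ir_i=\nu. \tag{1}
$$

The adapted distribution is $S^\star\propto\nu e^\gamma$. A token $w$ is drawn from $q\propto(S^\star)^\beta$, where $\beta\in(0,\infty]$ is the inverse temperature. The value $\beta=\infty$ means greedy decoding with a fixed tie-breaking order. The weights then become

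$$
F_w(\omega)_i:=\omega_i\,r_i(w)/\nu(w). \tag{2}
$$

Let $Q_\mu$ be the law of the response $W=W_{1:T}$ when the initial weights are $\mu$. Identical samples can be merged, so T-SPA with $N$ samples has law $Q_{\hat\mu}$, where $\hat\mu$ is their empirical distribution.

For lower bounds we allow any *sampler*: a randomized algorithm that knows the model, receives $N\ge1$ independent draws from $\mu$, and outputs a string. Let $\hat Q_\mu$ be the law of that string, averaged over the draws. We parametrize $\mu$ by its log-odds $x=(\log(\mu_i/\mu_K))_{i<K}$ and fix a cube $\mathcal X\subset\mathbb R^{K-1}$ of side $s>0$. The *error* of the sampler is

$$
\mathcal E:=\mathbb E_{x\sim\mathrm{Unif}(\mathcal X)}\,\mathrm{TV}(\hat Q_\mu,Q_\mu).
$$

The cube may be small, and the sampler may depend on it. Unless another law is indicated, $\Pr$ refers to $x\sim\mathrm{Unif}(\mathcal X)$ and $W\sim Q_\mu$. By convexity, upper bounds on $\mathbb E\,\mathrm{TV}(Q_{\hat\mu},Q_\mu)$ also bound the error of T-SPA.

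### 3.1 A BOUND FOR ANY NUMBER OF INTENTS

**Theorem 1 (Inverse-square upper bound).** *Let $\beta<\infty$. There is $C=C(\varepsilon,\beta)$ such that, for every model, all $K,T,N,\mu$ and every $p\in(0,1]$,*

$$
\mathbb E\,\mathrm{TV}(Q_{\hat\mu},Q_\mu)\le Q_\mu\big(\nu(W)<p\big)+\frac{C}{p\sqrt N}.
$$

Thus long responses are cheap when the literal model finds them predictable. Equation (2) bounds the importance ratios by $1/\nu(W)$, which might suggest that about $1/p$ samples suffice. Theorem 4 shows that the square is necessary.

### 3.2 THE WEIGHT UPDATE EXPANDS VOLUME

The matrices of the single-projection theory are

$$
H=\sum_i\omega_i\big[\mathrm{Diag}(r_i)-r_ir_i^\top\big],\qquad \Sigma=\sum_i\omega_i(r_i-\nu)(r_i-\nu)^\top,
$$

restricted to $\mathbf 1^\perp$. Define

$$
\ell:=\log\frac{\det(H+\Sigma)}{\det H},\qquad \chi^2:=\sum_{i,w}\omega_i\frac{(r_i(w)-\nu(w))^2}{\nu(w)}.
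$$

Let $\mathcal I$ be the mutual information of the projected joint $\pi(i,w)=\omega_ir_i(w)$.

**Proposition 1 (Jacobian identity).** *For every prefix and token $w$, the update $F_w$, written in log-odds, is a diffeomorphism of $\mathbb R^{K-1}$, and*

$$
\log\det DF_w=\ell,\qquad \mathcal I\le\chi^2\le\ell\le\varepsilon^{-2}\chi^2.
$$

A Bayes update with a fixed likelihood is a translation in log-odds. In contrast, the T-SPA update strictly expands volume unless all intents have the same next-token distribution. Let $\ell_t$ be the value of $\ell$ at step $t$, and define the *accumulated expansion* $\Lambda_T:=\sum_{t\le T}\ell_t$.

**Theorem 2 (Lower bound for every model).** *For every model, every $\beta\in(0,\infty]$, every sampler and every $L$,*

$$
\mathcal E\ge\Pr(\Lambda_T\ge L)-e^{-L}\left[2\sqrt N\left(1+\frac{4T\log(1/\varepsilon)}{s}\right)\right]^{K-1}.
$$

The proof rests on a tension. Along any fixed string, the log-odds move only $O(T)$, so the image of $\mathcal X$ has polynomial volume. The initial weights for which this string produces large expansion must therefore occupy a tiny volume. A sampler that outputs a typical string has in effect located $\mu$ within that volume.

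### 3.3 WHEN FEWER SAMPLES SUFFICE

**Theorem 3 (Upper bound in terms of expansion).** *Let $\beta<\infty$. There is $C=C(\varepsilon,\beta,K,\mathcal X)$ such that, for all $x\in\mathcal X$ and $L\ge0$,*

$$
\mathbb E\,\mathrm{TV}(Q_{\hat\mu},Q_\mu)\le Q_\mu(\Lambda_T>L)+\frac{CTe^{G}}{\sqrt N},\qquad
G=\begin{cases}L,&K=2,\\ \varepsilon^{-3}\sqrt{TL},&K\ge3.\end{cases}
$$

Let $N_T(\delta)$ be the least $N$ for which some sampler has error at most $\delta$. Let $L_T(\delta)$ be the least $L\ge0$ with $\Pr(\Lambda_T>L)\le\delta$.

**Corollary 1 (Two intents).** *For $K=2$, $\beta<\infty$ and $\delta\in(0,1/2)$, every model satisfies*

$$
2L_T(2\delta)-O(\log T)\le\log N_T(\delta)\le2L_T(\delta/2)+O(\log T).
$$

*T-SPA attains the upper bound. The constants depend only on $\varepsilon,\beta,\delta,\mathcal X$.*

When the only alternative is intent $i$, the adapted distribution is $S^{\rm cd}_i\propto\nu^2/S(\cdot\mid i)$. This is a form of contrastive decoding (Li et al., 2023), and it needs no projection. The average distance of T-SPA from this rule is

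$$
D_T:=\frac1T\sum_{t\le T}\sum_i\omega_{t-1,i}\,\mathrm{TV}(S^\star_t,S^{\rm cd}_{t,i}),
$$

where $\omega_{t-1}$ denotes the weights used at step $t$.

**Corollary 2 (Any fixed number of intents).** *Fix a model, $\mathcal X$ and $\beta<\infty$. As $T\to\infty$, the following are equivalent:*

1. *Some sequence of samplers with $N=e^{o(T)}$ has error tending to zero.*
2. *T-SPA has error tending to zero for some $N=e^{o(T)}$.*
3. *$\Lambda_T/T\to0$ in probability.*
4. *$D_T\to0$ in probability.*

So if the projection keeps doing something that contrast with one currently plausible intent does not, its output cannot be reproduced from subexponentially many samples.

## 4 EXAMPLES

**The digit model.** Let $\mathcal V=\{0,\dots,V-1\}$, let $\nu$ be uniform, and for $\Delta>0$ set

$$
S(w\mid1)\propto e^{-\Delta w/2},\qquad S(w\mid2)\propto e^{-\Delta(V-1-w)/2}. \tag{3}
$$

As $\Delta\to\infty$, and away from multiples of $1/V$, greedy T-SPA emits $\lfloor V\omega_1\rfloor$ and maps $\omega_1$ to $V\omega_1\bmod1$ (Appendix C.1). The next result holds for a fixed finite $\Delta$ as the length grows.

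**Theorem 4 (The exponent two is optimal).** *For every $V\ge2$, $\beta\in(0,\infty]$ and $\eta\in(0,2)$, there is $\Delta$ such that the following holds in model (3). For every interval $\mathcal X$, every sequence of samplers with $N\le V^{(2-\eta)T}$ has $\mathcal E\to1$.*

Every response in this model has literal probability $V^{-T}$. For $\beta<\infty$, Theorem 1 gives error at most $CV^T/\sqrt N$. Hence no sampler can replace $1/p$ in Theorem 1 by $p^{-1+\eta}$, even at the price of a factor $e^{o(T)}$.

**Comparison with the utterance level.** Utterance-level SPA applies (1) once, with whole strings as responses. The exponential size of that response set does not cause exponential sample complexity.

**Proposition 2 (Separation).** *In any memoryless model, let $S^\star_\mu$ be the utterance-level adapted distribution with candidate set $\mathcal V^T$. For $x\in\mathcal X$,*

$$
\mathbb E\,\mathrm{TV}(S^\star_{\hat\mu},S^\star_\mu)\le C(\varepsilon,K,\mathcal X)\,T/\sqrt N.
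$$

**Robustness.** Exponential cost requires neither extreme intents nor an exactly uniform target. In a memoryless model, let $q_i\propto(S_i^{\rm cd})^\beta$ and define

$$
\kappa_{ij}:=\mathbb E_{w\sim q_i}\log\frac{S(w\mid j)}{S(w\mid i)}-\log\mathbb E_{w\sim\nu}\frac{S(w\mid j)}{S(w\mid i)}.
$$

This is the expected growth of the log-weight of $j$ when $i$ holds all the weight.

**Proposition 3 (An open set of hard models).** *Consider a memoryless model. If $\beta=\infty$, assume that each $S_i^{\rm cd}$ has a unique maximizer. Suppose some probability vector $\alpha$ satisfies $\sum_j\alpha_j\kappa_{ij}>0$ for all $i$. Then there is $c>0$ such that every sequence of samplers with $N\le e^{cT}$ has $\mathcal E\to1$.*

*For all $K,V\ge2$ and $\beta$, these hypotheses define a nonempty open set of memoryless models. For $\beta\ge1$, they hold whenever $\nu=(\frac12,\frac12)$ and the two intents are $(\theta,1-\theta)$ and $(1-\theta,\theta)$ with $\theta\in(\frac12,1)$.*

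## 5 CONCLUSION

The matrices that describe the variance of one SPA projection also describe how T-SPA amplifies its sampling error. For strictly positive models at positive temperature, the worst-case cost is the inverse square of the literal probability of the response. With two intents, the accumulated expansion determines the cost of each individual model.

The results have limits. They concern fidelity to the population decoder and say nothing about task accuracy. They assume sample access to $\mu$ and exact projections, without the top-$p$ mask used in the original experiments. Theorem 2 weakens as $K$ grows, and we do not determine the exponent of an individual model for $K\ge3$.

## AI USE STATEMENT

An AI system produced the results, proofs and text. No experiments were run, and the proofs have not been machine-checked.

## A ONE DECODING STEP

Fix a prefix. The ratio $r_i(w)/r_j(w)$ is a product of two factors in $[\varepsilon,1/\varepsilon]$, and $\nu$ is a mixture of the $r_j$. Therefore

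$$
\varepsilon^2\le\frac{r_i(w)}{r_j(w)}\le\varepsilon^{-2},\qquad\varepsilon^2\le\frac{r_i(w)}{\nu(w)}\le\varepsilon^{-2}. \tag{4}
$$

For positive $\omega$, put $e^{a_i}=\omega_i/\sum_vS(v\mid i)e^{\gamma(v)}$. Then

$$
F_w(\omega)_i=\pi(i\mid w)=\frac{e^{a_i}S(w\mid i)}{\sum_je^{a_j}S(w\mid j)},\qquad
\omega_i=\sum_w\nu(w)\pi(i\mid w),\qquad
S^\star\propto\frac{\nu^2}{\sum_je^{a_j}S(\cdot\mid j)}. \tag{5}
$$

We identify log-odds with $\log\omega$ modulo constants and use the norm $\|f\|=\max f-\min f$. Two distributions satisfy $\mathrm{TV}(q,q')\le\|\log(q/q')\|$. By (5), changing $a$ to $a'$ changes $\log S^\star$ by at most $\|a-a'\|$ in this norm.

### A.1 THE JACOBIAN

*Proof of Proposition 1.* By existence and uniqueness of matrix scaling, (5) defines a smooth bijection $a\mapsto x$ modulo constants. Differentiation gives

$$
\frac{\partial\log\omega_i}{\partial a_j}=\delta_{ij}-P_{ij},\qquad P_{ij}:=\sum_wr_i(w)\pi(j\mid w).
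$$

The matrix $P$ is stochastic, and $P_{ij}\ge\varepsilon^2\omega_j$ by (4). Hence $\|Pf\|\le(1-\varepsilon^2)\|f\|$, and $I-P$ is invertible modulo constants. Since $F_w(x)=a(x)+\log S(w\mid\cdot)$, the map $F_w$ is a diffeomorphism with

$$
DF_w=Da=(I-P)^{-1},\qquad\|DF_w\|\le\varepsilon^{-2}. \tag{6}
$$

Define $R:L^2(\nu)\to L^2(\omega)$ by $(Rg)_i=\sum_wr_i(w)g(w)$. Then $(R^*f)(w)=\sum_j\pi(j\mid w)f_j$ and $P=RR^*$. On mean-zero functions, $P$ thus has eigenvalues $\lambda_k\in[0,1-\varepsilon^2]$.

We also have $g^\top\Sigma g=\mathrm{Var}_\omega(Rg)$ and $g^\top(H+\Sigma)g=\mathrm{Var}_\nu(g)$. So $(H+\Sigma)^{-1}\Sigma$ has the spectrum of $R^*R$ on mean-zero functions, whose nonzero eigenvalues are the nonzero $\lambda_k$. It follows that

$$
\ell=-\sum_k\log(1-\lambda_k)=\log\det DF_w.
$$

Finally, $\sum_k\lambda_k=\mathrm{tr}\,P-1=\chi^2$. The inequalities follow from $\lambda\le-\log(1-\lambda)\le\lambda/(1-\lambda)$ and from Jensen's inequality $\mathcal I\le\log(1+\chi^2)$. ∎

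### A.2 REGULARITY

**Lemma 1.** *On the closed simplex, $\|F_w(\omega)-F_w(\omega')\|_1\le\|\omega-\omega'\|_1/\nu(w)$. For $\beta<\infty$, the first and second derivatives of $\omega\mapsto F_w(\omega)$ and $\omega\mapsto q$, in $\ell_1$ operator norm, are at most $C(\varepsilon,\beta)$.*

*Proof.* Fix the gauge $\gamma\perp\mathbf 1$. The derivative of $\sum_i\omega_ir_i$ in $\gamma$ is $H$. Since $r_i\ge\varepsilon^3$, we have $H\succeq\varepsilon^3I$ on $\mathbf 1^\perp$. By the implicit function theorem, $\gamma$ is smooth up to the boundary of the simplex. For directions $\xi,\xi'$ of total mass zero, write $g=D\gamma[\xi]$ and $g'=D\gamma[\xi']$. Differentiating (1) gives

$$
Hg=-\sum_i\xi_ir_i,\qquad
H\,D^2\gamma[\xi,\xi']=-\sum_i\big(\xi_iDr_i[g']+\xi_i'Dr_i[g]+\omega_iD^2r_i[g,g']\big).
$$

Each $r_i$ is a softmax function of $\gamma$ in dimension $V\le1/\varepsilon$, so its derivatives are bounded in terms of $\varepsilon$. Thus $D\gamma$ and $D^2\gamma$ are bounded independently of $K$. The derivative bounds follow from (2) and $q\propto\nu^\beta e^{\beta\gamma}$.

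For the Lipschitz bound, continuity lets us assume that $\omega,\omega'$ are positive. Let $J=\{i:\pi'(i\mid w)>\pi(i\mid w)\}$. For every token $v$, (5) gives $\pi'(i\mid v)\propto e^{a_i'-a_i}\pi(i\mid v)$. The set $J$ is a superlevel set of $a'-a$, so $\pi'(J\mid v)\ge\pi(J\mid v)$ for every $v$. Therefore

$$
\tfrac12\nu(w)\|F_w(\omega')-F_w(\omega)\|_1\le\sum_v\nu(v)\big[\pi'(J\mid v)-\pi(J\mid v)\big]=\omega'(J)-\omega(J)\le\tfrac12\|\omega'-\omega\|_1.\qquad∎
$$

**Lemma 2.** *Let $\psi=\ell$ if $K=2$, and $\psi=\varepsilon^{-3}\chi$ otherwise. With $c_0=4\varepsilon^{-6}$, all log-odds $x,y$ satisfy*

$$
\log\|DF_w(y)\|\le\psi(x)+c_0\|x-y\|.
$$

*Proof.* We first show that $\log\|DF_w\|\le\psi$ at each point. For $K=2$ this is Proposition 1. In general, let $f$ have $\omega$-mean zero. By Cauchy–Schwarz, (4) and $\max_k\lambda_k\le\chi^2$,

$$
|(Pf)_i|\le\|r_i/\nu\|_{L^2(\nu)}\|R^*f\|_{L^2(\nu)}\le\varepsilon^{-1}\chi\|f\|_{L^2(\omega)}\le\tfrac12\varepsilon^{-1}\chi\|f\|.
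$$

Now $(I-P)^{-1}=I+P(I-P)^{-1}$ and (6) give $\|DF_w\|\le1+\varepsilon^{-3}\chi$.

It remains to show that $\psi$ is $c_0$-Lipschitz. The number $\chi$ is the Frobenius norm of the matrix with entries

$$
\sqrt{\nu(w)/\omega_i}\,\pi(i\mid w)-\sqrt{\omega_i\nu(w)}.
$$

Move $x$ at unit speed. The first matrix has norm $\sqrt{1+\chi^2}\le1/\varepsilon$, and by (6) its entries have logarithmic derivative at most $\varepsilon^{-2}+\frac12$ in absolute value. For the second matrix, the corresponding bounds are $1$ and $\frac12$. Thus $\chi$ is $2\varepsilon^{-3}$-Lipschitz. For $K=2$, we have $\ell=-\log(1-\chi^2)$ and $1-\chi^2\ge\varepsilon^2$, so $\ell$ is $4\varepsilon^{-5}$-Lipschitz. ∎

## B BOUNDS FOR WHOLE RESPONSES

Let $Q,Q'$ have next-token laws $q_t,q'_t$, and let $A_1\supseteq\dots\supseteq A_T$ be events with $A_t$ determined by $W_{<t}$. Coupling the tokens maximally until their first disagreement gives

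$$
\mathrm{TV}(Q,Q')\le Q(A_T^c)+\sum_{t\le T}\mathbb E_Q\big[\mathbf 1_{A_t}\mathrm{TV}(q_t,q_t')\big]. \tag{7}
$$

*Proof of Theorem 1.* Fix a string $w$. Let $p_t=\nu(w_{1:t})$, with $p_0=1$, and let $\Phi_t$ map the initial weights to the weights after $w_{1:t}$. All derivative norms below are $\ell_1$ operator norms, maximized over the simplex.

Lemma 1 gives $\|D\Phi_t\|\le1/p_t$. By the chain rule, $z_t:=p_t^2\|D^2\Phi_t\|$ satisfies

$$
z_t\le(p_t/p_{t-1})z_{t-1}+C\le(1-\varepsilon)z_{t-1}+C,\qquad z_0=0.
$$

So $z_t\le C/\varepsilon$. Let $f$ be the probability of a given token after $w_{1:t}$, as a function of the initial weights. Then $\|Df\|\le C/p_t$ and $\|D^2f\|\le C/p_t^2$.

Let $m_1,\dots,m_N$ be the samples, and put $\mu^{(k)}=\frac1N\sum_{j\le k}\delta_{m_j}+(1-\frac kN)\mu$. Taylor's formula on each increment gives

$$
f(\hat\mu)-f(\mu)=\frac1N\sum_{k=1}^NDf(\mu^{(k-1)})[\delta_{m_k}-\mu]+\rho,\qquad|\rho|\le\frac{C}{p_t^2N}.
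$$

The summands are martingale differences bounded by $C/p_t$. Hence

$$
\mathbb E|f(\hat\mu)-f(\mu)|\le\min\left\{1,\ \frac{C}{p_t\sqrt N}+\frac{C}{p_t^2N}\right\}\le\frac{C'}{p_t\sqrt N}.
$$

Sum over the at most $1/\varepsilon$ tokens. Apply (7) with $Q=Q_\mu$, $Q'=Q_{\hat\mu}$ and $A_t=\{p_{t-1}\ge p\}$, and average over the samples. Since $p_t\le(1-\varepsilon)p_{t-1}$, every string satisfies $\sum_{t:p_t\ge p}1/p_t\le1/(\varepsilon p)$. This proves the bound. ∎

*Proof of Theorem 2.* For a fixed string $w$, let $\Phi_w$ be the composition of its $T$ updates in log-odds. It is a diffeomorphism with Jacobian determinant $e^{\Lambda_T(x,w)}$. By (4), each update moves each coordinate by at most $2\log(1/\varepsilon)$. Therefore

$$
\int_{\mathcal X}e^{\Lambda_T(x,w)}\,dx=\mathrm{vol}\,\Phi_w(\mathcal X)\le\big(s+4T\log(1/\varepsilon)\big)^{K-1}. \tag{8}
$$

Let $M(w\mid m_{1:N})$ be the output kernel of the sampler. Bounding $\sup_\mu$ of a sum by the sum of suprema, and using $\sum_wM(w\mid m_{1:N})=1$, gives

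$$
\sum_w\sup_\mu\hat Q_\mu(w)\le\sum_{m_{1:N}}\sup_\mu\prod_{k}\mu(m_k)\le(2\sqrt N)^{K-1}. \tag{9}
$$

For $K=2$, the last inequality is the Krichevsky–Trofimov bound: some distribution on $\{0,1\}^N$ gives every string at least $1/(2\sqrt N)$ times its maximum Bernoulli likelihood (Willems et al., 1995). For general $K$, sum first over which draws equal $K$, and apply induction to the remaining draws.

Put $E_x=\{w:\Lambda_T(x,w)\ge L\}$. Then

$$
\frac1{s^{K-1}}\int_{\mathcal X}\hat Q_\mu(E_x)\,dx\le\frac{e^{-L}}{s^{K-1}}\sum_w\Big(\sup_{\mu'}\hat Q_{\mu'}(w)\Big)\int_{\mathcal X}e^{\Lambda_T(x,w)}\,dx.
$$

Insert (8) and (9), and use $\mathrm{TV}(\hat Q_\mu,Q_\mu)\ge Q_\mu(E_x)-\hat Q_\mu(E_x)$. ∎

*Proof of Theorem 3.* Run the recursion from $x$ and $x'$ along the same string, and let $g_t=\|x_t-x_t'\|$. Evaluate $\psi_t$ and $\Lambda_t$ along the trajectory from $x$. Lemma 2 gives

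$$
g_t\le g_{t-1}\exp(\psi_t+c_0g_{t-1}).
$$

The event $A_t=\{\Lambda_t\le L\}$ is determined by $W_{<t}$. On it, $\sum_{k\le t}\psi_k\le G$, where for $K\ge3$ we use $\chi^2\le\ell$ and Cauchy–Schwarz. If $g_0e^{G+1}\le1/(c_0T)$, induction gives, on $A_t$,

$$
g_t\le g_0\exp\Big(\sum_{k\le t}\psi_k+t/T\Big)\le g_0e^{G+1}.
$$

At step $t$ we have $\|a-a'\|=g_t$, so $\mathrm{TV}(q_t,q_t')\le\beta g_t$. By (7),

$$
\mathrm{TV}(Q_\mu,Q_{\mu'})\le Q_\mu(\Lambda_T>L)+CTe^G\min\{1,\|x-x'\|\}.
$$

For $C\ge ec_0$, this bound is trivial when the condition on $g_0$ fails.

Take $x'=\hat x$, the log-odds of $\hat\mu$, and set $\|x-\hat x\|=\infty$ if some intent was not sampled. The entries of $\mu$ are bounded below on $\mathcal X$, so

$$
\mathbb E\min\{1,\|x-\hat x\|\}\le C\,\mathbb E\|\hat\mu-\mu\|_1\le C\sqrt{K/N}.\qquad∎ \tag{10}
$$

*Proof of Corollary 1.* If $\mathcal E\le\delta$, Theorem 2 with $L=\log(CT\sqrt N/\delta)$ gives $\Pr(\Lambda_T>L)\le2\delta$. This is the lower bound. For the upper bound, average Theorem 3 over $\mathcal X$ with $L=L_T(\delta/2)$. ∎

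*Proof of Corollary 2.* Statement 2 implies 1. Theorem 2 with $L=\eta T$, for arbitrary $\eta>0$, shows that 1 implies 3. Given 3, choose $L=o(T)$ with $\Pr(\Lambda_T>L)\to0$. Theorem 3 with $N=\lceil T^4e^{2G}\rceil$ then gives 2.

To compare 3 and 4, note that $S^\star/S_i^{\rm cd}\propto r_i/\nu$. All four distributions have entries at least $\varepsilon^3$, by (4) and (5). For such distributions,

$$
\mathrm{TV}(q,q')\le\|\log(q/q')\|\le2\varepsilon^{-3}\mathrm{TV}(q,q').
$$

Thus $D_T$ is within constant factors of the time average of $\tau:=\sum_i\omega_i\mathrm{TV}(r_i,\nu)$. Cauchy–Schwarz, (4) and Proposition 1 give $4\tau^2\le\chi^2\le\ell\le2\varepsilon^{-4}\tau$. Averaging over time yields $cD_T^2\le\Lambda_T/T\le CD_T$. ∎

## C ANALYSIS OF THE EXAMPLES

### C.1 THE DIGIT MODEL

Write $\omega$ for the weight of intent 1, and let $\sigma(y)=1/(1+e^{-y})$. The possible next log-odds are

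$$
y_w=a_1-a_2+\Delta(V-1-2w)/2,
$$

which decrease in steps of $\Delta$. The product $S(w\mid1)S(w\mid2)$ is constant in $w$. So (5) becomes

$$
\omega=\frac1V\sum_v\sigma(y_v),\qquad F_w(\omega)=\sigma(y_w),\qquad S^\star(w)\propto b_w:=\frac1{\cosh(y_w/2)}. \tag{11}
$$

All but at most one of the $\sigma(y_v)$ lie within $e^{-\Delta/2}$ of $0$ or $1$. If $k<V\omega<k+1$, then $\sigma(y_k)\to V\omega-k$ locally uniformly as $\Delta\to\infty$, and $b_k$ is eventually the largest of the $b_v$. This is the digit map described in Section 4.

*Proof of Theorem 4.* Since $\sigma'(y_w)=b_w^2/4$, equation (11) gives

$$
\frac{dF_w}{d\omega}=\frac{Vb_w^2}{\sum_vb_v^2}.
$$

Let $Y_t=\log(\sum_vb_v^2/b_{W_t}^2)$, evaluated at step $t$. Converting the derivative of the composition to log-odds, and using $\sigma'\le1$, gives

$$
\Lambda_T\ge T\log V-\sum_{t\le T}Y_t+\log\sigma'(x). \tag{12}
$$

We show that the average of the $Y_t$ is small.

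*One step.* Let the token $*$ minimize $|y_v|$, and put $u_v=|y_v|-|y_*|\in[0,V\Delta]$. Then $e^{-u_v/2}\le b_v/b_*\le2e^{-u_v/2}$. Hence

$$
0\le Y_t\le4\sum_{v\ne*}e^{-u_v}+u_{W_t}.
$$

With $\beta'=\min\{\beta,1\}$, we have $q(v)\le(b_v/b_*)^{\beta'}\le2e^{-\beta'u_v/2}$, including for greedy decoding. Therefore

$$
\mathbb E[Y_t\mid x,W_{<t}]\le\sum_{v\ne*}\phi(u_v),\qquad\phi(u):=4e^{-u}+2ue^{-\beta'u/2}.
$$

The function $\phi$ is bounded, does not depend on $\Delta$, and vanishes at infinity.

*Near-ties are rare.* Call a step a near-tie if $u_v<\Delta/2$ for some $v\ne*$. Since $|y_v-y_*|\ge\Delta$, the numbers $y_v$ and $y_*$ then have opposite signs, and $|y_*|>\Delta/4$. This has two consequences:

- Before the step, both weights are at least $1/(2V)$, by (11).
- After the step, one weight is at most $e^{-\Delta/4}$, whichever token is emitted.

By (2), a step multiplies a weight by at most $V$. So near-ties at times $t<t'$ require $V^{t'-t-1}e^{-\Delta/4}\ge1/(2V)$, that is,

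$$
t'-t\ge n_\Delta:=\frac{\Delta/4-\log2}{\log V}.
$$

*Conclusion.* For $\Delta>4\log 2$, along every trajectory,

$$
\sum_{t\le T}\mathbb E[Y_t\mid x,W_{<t}]\le VT\sup_{u\ge\Delta/2}\phi(u)+V\Big(1+\frac T{n_\Delta}\Big)\sup_{u\ge0}\phi(u).
$$

Put $\zeta=(\eta\log V)/8$. Fix $\Delta$ so large that the right side is at most $\zeta T+O(1)$. The $Y_t$ are bounded, so Azuma's inequality and (12) give $\Pr(\Lambda_T\ge T\log V-3\zeta T)\to1$. With this value of $L$ and $N\le V^{(2-\eta)T}$, the subtracted term in Theorem 2 is $O(TV^{-\eta T/8})$. ∎

### C.2 THE UTTERANCE LEVEL

*Proof of Proposition 2.* Equation (5) and the identity $Da=(I-P)^{-1}$ need only positivity, so they apply with strings $u\in\mathcal V^T$ in place of tokens. Under the projected joint, $u$ has the product law $\nu^{\otimes T}$.

For a function $f$ of the intent, let $g(u)=\mathbb E_\pi[f\mid u]$. If $u,u'$ differ in one position, memorylessness gives $\pi(i\mid u')\le\varepsilon^{-2}\pi(i\mid u)$. By Jensen's inequality,

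$$
(g(u')-g(u))^2\le\varepsilon^{-2}\mathrm{Var}_\pi(f\mid u).
$$

The Efron–Stein inequality states that $\mathrm{Var}\,g\le\frac12\sum_t\mathbb E(g(u)-g(u^{(t)}))^2$, where $u^{(t)}$ resamples position $t$. Together with the law of total variance, it gives

$$
\mathrm{Var}_\omega f\le\Big(1+\frac T{2\varepsilon^2}\Big)\mathbb E\,\mathrm{Var}_\pi(f\mid u)=\Big(1+\frac T{2\varepsilon^2}\Big)\langle f,(I-P)f\rangle_\omega.
$$

Since $2\sqrt{\mathrm{Var}_\omega f}\le\|f\|\le2\sqrt{\mathrm{Var}_\omega f/\min_i\omega_i}$, we get $\|Da\|\le CT$ within distance one of $\mathcal X$. Hence $\mathrm{TV}(S^\star_{\hat\mu},S^\star_\mu)\le CT\min\{1,\|\hat x-x\|\}$, and (10) completes the proof. ∎

### C.3 AN OPEN SET OF HARD MODELS

*Proof of Proposition 3.* Let $Z_t=\sum_j\alpha_j\log\omega_{t,j}\le0$. By (4), its increments are bounded. Their conditional mean is

$$
m(\omega)=\sum_wq(w)\sum_j\alpha_j\log\frac{r_j(w)}{\nu(w)},
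$$

a bounded function on the closed simplex.

If $\chi(\omega)=0$, then $r_i=\nu$ for any $i$ in the support of $\omega$. In that case $e^\gamma\propto\nu/S(\cdot\mid i)$, so $m(\omega)=\sum_j\alpha_j\kappa_{ij}>0$. The function $m$ is continuous at such points; for $\beta=\infty$ this uses the unique maximizer. The function $\chi$ is continuous everywhere. By compactness, there are $c_1,C_1>0$ with $m\ge c_1-C_1\chi^2$ on the whole simplex. Thus

$$
0\ge Z_T\ge Z_0+c_1T-C_1\Lambda_T+M_T,
$$

where $M_T$ is a martingale with bounded increments. Azuma's inequality gives $\Pr(\Lambda_T\ge c_1T/(2C_1))\to1$, and Theorem 2 gives the lower bound.

The hypotheses are open because the $\kappa_{ij}$ are continuous in the model, and uniqueness of a maximizer is an open condition. To see that they can be met, take model (3). The law $q_1$ gives each $w\ne V-1$ probability at most $e^{-\beta\Delta/2}$. The quantity

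$$
\log\frac{S(w\mid2)}{S(w\mid1)}-\log\mathbb E_\nu\frac{S(\cdot\mid2)}{S(\cdot\mid1)}
$$

is $O(\Delta)$ for all $w$ and tends to $\log V$ for $w=V-1$. Hence $\kappa_{12}=\kappa_{21}\to\log V$ as $\Delta\to\infty$. Since $\kappa_{ii}=0$, the choice $\alpha=(\frac12,\frac12)$ works for large $\Delta$. For larger $K$, add copies of intent 1 with $\alpha_j=0$.

For the symmetric binary pair, put $z=\log(\theta/(1-\theta))>0$. For $\beta\ge1$,

$$
\kappa_{12}=\kappa_{21}=z\tanh(\beta z/2)-\log\cosh z\ \ge\ z\tanh(z/2)-\log\cosh z.
$$

The last expression vanishes at $z=0$. With $h=\tanh(z/2)<z/2$, its derivative is $(1-h^2)\big(z/2-h/(1+h^2)\big)>0$. So $\alpha=(\frac12,\frac12)$ works again. ∎
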